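# FOLLOW THE BLAME: COMPETITIVE RELIABILITY BUDGETS FROM CALIBRATED CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rules for dividing inference compute among dependent sub-problems usually rely on error curves, which forecast how much each further sample will help. We show that a constant factor of extra budget can replace these forecasts. Suppose the nodes of a dependency DAG receive independent feedback, and each reports a calibrated probability that its best answer so far is wrong. Our rule funds each node in proportion to its *blame*, the expected amount of work for which it is the first fault. For all $T>2B$, its expected true loss with $T$ calls is at most $1+8B/(T-2B)$ times that of the best adaptive policy that has $B$ calls and knows the entire feedback model. No diminishing returns are assumed. For policies that see only the reported probabilities, a factor $1+B/(4T)$ is unavoidable. When calls carry a price, the same rule with randomized stopping attains the optimal ratio $e/(e-1)$. Under a price we also determine the best deterministic ratio for every monotone loss. Finally, for independent i.i.d. votes, a version without labels or calibration is within constant factors, in loss and compute, of the best static allocation for Hoeffding error curves. Under a price, this holds even if dependencies are discovered only during execution.

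## 1 INTRODUCTION

An agent is building a library. Its date parser, which thirty functions use, has failed eight times. A formatter with two callers has failed once. The ninth attempt might fix the parser, or the parser might be beyond the model. The agent can estimate how likely each component is to be wrong *now*. It is much harder to estimate what more effort would achieve. How much does the agent lose by never making that forecast?

Anonymous (2027) formalized this setting through the expected number of nodes invalidated by upstream errors. For known exponential error curves, that paper derives a static allocation weighted by downstream reach. Its adaptive policies carry no guarantee, and its guarantee for estimated curves needs over a hundred labeled probes per node. The underlying problem is to choose the next call well, for the true loss on an arbitrary graph, without knowing the curves.

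We give a rule for this problem. On a tree, it funds node $v$ at a rate proportional to
$$\text{reach of }v\ \times\ P(v\text{ is wrong})\ \times\ P(\text{all proper ancestors of }v\text{ are right}).$$
The rule predicts nothing about future calls. We compare it with the optimal adaptive policy that knows how every node responds to compute.

**Contributions.**

1. **A tight guarantee under hard budgets.** With independent nodes and calibrated scores, $(2+8/\delta)B$ calls bring the loss within a factor $1+\delta$ of the adaptive optimum for $B$ calls. One rule achieves this for all budgets, all DAGs, and more generally all monotone submodular losses. The order $B/\delta$ is necessary.
2. **The exact value of forecasts under a price.** Under the same assumptions, the best ratio for loss plus compute cost is $e/(e-1)$. For deterministic policies we find the best ratio for each monotone loss. It is $2$ for every dependency graph and $k+1$ for a task with $k$ alternative solutions.
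3. **Voting without calibration.** For independent i.i.d. votes, raw vote margins suffice to match the static optimum for Hoeffding curves up to constant factors. Under a price, the graph may be unknown and wrong answers may change later questions. In that setting no constant-factor guarantee is possible under a hard budget.

**Roadmap.** Section 3 gives the model. Sections 4–6 state the three groups of results, and Section 7 discusses their scope. Appendix A contains the proofs.

## 2 RELATED WORK

**Test-time compute allocation.** Damani et al. (2025) learn to predict the benefit of further computation. Li & Long (2026) give an oracle water-filling rule across queries, and arXiv:2612.10487 studies a marginal-gain policy for self-consistency. For dependent tasks, Anonymous (2027) approximates the static optimum within a factor that grows with the error mass on a path. Our main bound has an adaptive comparator and does not depend on the graph, but it uses extra budget.

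**Bayesian information acquisition.** Budgeted learning (Guha & Munagala, 2007), crowd labeling (Chen et al., 2015), and the Markovian price of information (Gupta et al., 2019) use known transition laws. Adaptive submodularity (Golovin & Krause, 2011) requires diminishing returns from observations, which noisy votes need not have. We require submodularity only of the damage caused by errors.

**Online algorithms.** Two lines of work are closest to ours. In non-clairvoyant scheduling, Lassota et al. (2023) and Jäger & Warode (2023) let each waiting job pass its weight to an available predecessor. Our rule reduces to this weighted round-robin when every score is 0 or 1. Their objective is weighted completion time, and finished jobs stay finished.

Ma & Tzamos (2023) obtain the ratios $2$ and $e/(e-1)$ for stopping a single supermartingale under a price. Theorem 4 uses their stopping clock and adds the choice among many sources. Wang & Wong (2016) treat a submodular extension of ski rental without noisy feedback. The program in Theorem 5 is in the spirit of the linear programming approach to priced information (Cicalese & Laber, 2011). We know of no counterpart in this literature to the hard-budget guarantee of Theorem 2(a).

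**Thresholding bandits.** Tao et al. (2019) and Ouhamma et al. (2021) compete with gap-aware allocations for additive losses. Section 6 treats propagated losses. Its exponential score resembles Maillard sampling (Bian & Jun, 2022).

## 3 SETUP

**Graph and loss.** The nodes $V=\{1,\dots,n\}$ of a DAG are numbered in topological order. Let $A_u$ consist of $u$ and its ancestors. The reach of $v$ is $w_v=|\{u:v\in A_u\}|$. If the nodes in $S$ are wrong, the *corruption loss* is
$$F(S)=|\{u:A_u\cap S\neq\emptyset\}|.$$
This function is monotone and submodular: $F(v\mid S)=F(S\cup\{v\})-F(S)$ is nonnegative and nonincreasing in $S$. Weighted versions and the all-or-nothing loss $\mathbf 1\{S\ne\emptyset\}$ share these properties. All our losses have $F(\emptyset)=0$.

For $p\in[0,1]^V$, write $F(p)$ for the expected loss when each $v$ is wrong independently with probability $p_v$. Write $p_D$ for $p$ with the coordinates outside $D$ set to zero.

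**Feedback.** Node $v$ has a random stream $X_v=(X_{v,1},X_{v,2},\dots)$ with values in a standard Borel space. A *call* to $v$ reveals the next entry. A call can be any unit of compute, such as a vote, a test run, or a revision. After $k$ calls the node reports a *score* $\varepsilon_v(k)\in[0,1]$, which is a function of its first $k$ entries. For a vector of counts $K$, put $\varepsilon(K)=(\varepsilon_v(K_v))_v$.

**Assumption 1** (Independent, calibrated feedback). The streams are independent across nodes, each sequence $(\varepsilon_v(k))_{k\ge0}$ is a supermartingale with respect to its stream, and stopping at counts $K$ incurs conditional expected loss $F(\varepsilon(K))$.

Suppose that nodes, including their hidden correct answers and difficulties, are independent, and that each score is the posterior error probability of the best candidate so far. Then the assumption holds. Keeping the old candidate preserves the expected score, and switching to a better one lowers it. Entries within a stream may be dependent, errors may have floors, and scores may rise after bad news. With an exact verifier the score is the observed 0 or 1. As in Anonymous (2027), feedback concerns a node on correct inputs; Section 6 relaxes this.

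**Information available to policies.** A *curve-free* policy knows $F$ and sees only the scores. An *informed* policy also knows the laws of all streams and sees every entry it draws. Let $\mathrm{OPT}(B)$ be the infimum of the expected loss over informed adaptive policies that never exceed $B$ calls.

## 4 ALLOCATION WITHOUT AN ERROR MODEL

In this section $F$ is monotone and submodular. Given scores $p$, draw a random error set $R$ with independent marginals $p$, and let $R_{<v}=\{v'\in R:v'<v\}$. The *effective reach* and the *blame* of $v$ are
$$W_v(p)=\mathbb E\,F(v\mid R_{<v}),\qquad a_v(p)=p_vW_v(p).$$
For the corruption loss,
$$a_v(p)=p_v\sum_{u:\,v\in A_u}\ \prod_{v'\in A_u,\ v'<v}(1-p_{v'}).$$
Each corrupted node is thus charged to its first wrong ancestor. On a tree this is the formula in the introduction.

**Lemma 1** (Properties of blame). *For all $p,p'\in[0,1]^V$ and $D\subseteq V$:*

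1. $\sum_v a_v(p)=F(p)$;
2. $\sum_{v\in D}a_v(p)\le F(p_D)$;
3. $F(p')\le F(p)+\sum_v p'_vW_v(p)$.

The first two parts are the classical core property of marginal contributions (Shapley, 1971).

**Algorithm 1** (Blame-proportional allocation). Each node has a credit $x_v(t)$, initially zero, and has received $N_v(t)=\lfloor x_v(t)\rfloor$ calls. Let $p(t)=\varepsilon(N(t))$ and $L_t=F(p(t))$. Increase the credits at the rates
$$\dot x_v(t)=a_v(p(t))/L_t .$$
Whenever a credit reaches a new integer, call that node and update its score. If $L_t=0$, halt and keep the state fixed.

Total credit grows at rate one, so at most $T$ calls are made by time $T$. Rates are constant between calls. Choosing the next call takes $O(n)$ arithmetic operations on a tree, and $O(n^2)$ on a DAG with stored ancestor sets. The budget is used only to stop.

**Theorem 2** (Hard budgets). *Let $F$ be monotone and submodular, and let Assumption 1 hold.*

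*(a) For all $T>2B$,*
$$\mathbb E L_T\le\Big(1+\frac{8B}{T-2B}\Big)\,\mathrm{OPT}(B).$$

*(b) For all $T>B$ and every static integer allocation $b$ with $\sum_vb_v\le B$,*
$$\mathbb E L_T\le\frac{T}{T-B}\,\mathbb E F(\varepsilon(b)).$$

There is no additive term, so the bounds remain meaningful when the optimum is exponentially small.

The idea behind (b) is short. While the rule's loss is well above the comparator's, a fixed share of the blame lies on nodes that the comparator has called more often. Those nodes can absorb only $B$ units of credit.

Part (a) is harder. An adaptive comparator's allocation depends on entries that the rule has not seen. Moreover, the expected loss may be dominated by rare reversals, in which a trusted answer turns out to be wrong and the comparator changes its plan. We separate these effects by rerunning the comparator with one node's future resampled.

**Proposition 3** (Extra budget is necessary). *Let $T\ge B\ge1$ be integers. For every randomized curve-free policy with at most $T$ calls, there is an instance on an edgeless graph where its expected loss exceeds $1+B/(4T)$ times that of a static allocation of $B$ calls. For deterministic policies the ratio can be forced to $1+1/\lfloor T/B\rfloor$.*

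Thus the excess $O(B/T)$ in (a) is optimal. Taking $T=jB-1$ with $j\ge2$ fixed and $B\to\infty$ shows that the factor in (b) is asymptotically exact for deterministic policies.

*Remark 1 (Nearby rules fail).* Each of the following has an unbounded loss ratio at any fixed $T/B$.

- *Call the node with the largest expected one-call improvement.* Take isolated nodes with scores $1,1,0,\dots$ and $\eta2^{-k}$. The first is never called, while $\mathrm{OPT}(2)\le\eta$.
- *Call the node with the largest blame.* Take one isolated node stuck at score 1, and $m$ others whose scores fall from $1/2$ to 0 in one call. The loss stays at $1+m/2$, while $\mathrm{OPT}(m)=1$.
- *Fund in proportion to $w_vp_v$.* Take a chain of $m$ nodes stuck at score 1. Add a chain of $km$ nodes in which only the first is wrong and one call fixes it. That node's share is below $2k/m$, so for $m>2kT$ it is never called. The loss is $(k+1)\mathrm{OPT}(1)$. The same example defeats degree weights.

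## 5 WHEN FORECASTS MATTER

Suppose now that each call costs a known price $\lambda>0$. The *total cost* of a policy is its expected loss plus $\lambda$ times its expected number of calls. Let $\mathrm{OPT}_\lambda$ be the infimum over informed adaptive policies.

**Theorem 4** (Priced compute). *Let $F$ be monotone and submodular, and let Assumption 1 hold. Draw $\theta\in[0,1]$ with density $e^\theta/(e-1)$, and stop Algorithm 1 when $\lambda\int_0^t dr/L_r=\theta$. The total cost is at most $\frac e{e-1}\mathrm{OPT}_\lambda$. No curve-free policy guarantees a smaller ratio at all prices.*

The value of forecasts can be larger when a task has alternative solutions. For any nonzero monotone loss $F$, write $y(R)=\sum_{v\in R}y_v$ and define
$$m_S(y)=\min_{R\subseteq S}\big[y(R)+F(S\setminus R)\big],\qquad
\rho(F)=\max_{S:F(S)>0}\ \min_{y\in\mathbb R_{\ge0}^S}\frac{F(S)+y(S)}{m_S(y)}.$$
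The numerator is the cost of spending $y$ on the wrong nodes $S$ in vain. The denominator is the best cost in hindsight if slightly more spending would have repaired them.

**Theorem 5** (Exact value of forecasts). *Fix a nonzero monotone loss $F$. The smallest ratio to $\mathrm{OPT}_\lambda$ that deterministic curve-free policies can guarantee, over all prices and all instances satisfying Assumption 1, is $\rho(F)$. If $F$ is submodular, then $\rho(F)=2$. If $F$ takes values in $\{0,1\}$, then $\rho(F)=k+1$, where $k$ is the largest size of an inclusion-minimal set with $F=1$.*

Depth, sharing, and fan-in therefore never raise this ratio above 2. A task that fails only when all of $k$ alternatives fail has ratio $k+1$.

## 6 UNKNOWN CALIBRATION

We now drop Assumption 1 and consider votes under the corruption loss. Votes are independent across nodes and i.i.d. within a node. The correct answer at $v$ has unknown probability $q_v$, and wrong answers have an arbitrary distribution. Put $c_v=2\max(q_v-\frac12,0)^2$. Our benchmark is the true loss for the Hoeffding curves of Anonymous (2027):
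$$\mathcal L(b)=F\big((e^{-c_vb_v})_v\big),\qquad \mathcal L^\star(B)=\min\Big\{\mathcal L(b): b\ge0,\ \sum_vb_v\le B\Big\}.$$

Each node returns its plurality answer; a node without votes counts as wrong. After $k$ votes, let $D_v(k)$ be the number of votes for the leader minus all other votes, or zero if this is negative. In place of a calibrated score we use
$$d_v(k)=\exp\big(-D_v(k)^2/(4k)\big),\qquad d_v(0)=1.$$

**Executed tasks.** We also allow dependencies that appear only during execution. There is a fixed finite set of outputs. Each output $u$ is computed by a deterministic program that asks finitely many distinct questions, each chosen from the answers so far. Every possible question has its own independent i.i.d. vote stream, shared by all programs that ask it. Let $A_u$ be the unknown set of questions asked when all answers are correct. The loss $F$ counts outputs with a wrong answer in $A_u$. Questions reached after a mistake may have arbitrary answer distributions.

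The *replay policy* runs each program on the current plurality answers, stopping at any question without votes. Each run assigns to each visited question $v$ the blame $d_v\prod_{v'\text{ earlier}}(1-d_{v'})$. Credits grow at rate (total blame)$/\lambda$, and each full unit buys a vote. The policy stops at a uniformly random time in $[0,1]$.

**Theorem 6** (Label-free voting). *Assume votes are independent and i.i.d. as above.*

*(a) On a known DAG, Algorithm 1 with scores $d_v$ and budget $T>0$ has expected true loss at most $8\,\mathcal L^\star(T/40)$.*

*(b) On an executed task, the replay policy has total cost at most $4\mathcal L(b)+83\lambda\sum_vb_v$ for every $b\ge0$.*

Neither policy uses labels, a prior, or a separate probing phase. We have not optimized the constants. The price in (b) cannot be replaced by a hard budget.

**Proposition 7** (Execution obstructs hard budgets). *There are no constants $\alpha,\beta$ such that, for every $B$, some policy with at most $\alpha B$ votes has expected loss at most $\beta\mathcal L^\star(B)$ on every executed task.*

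## 7 DISCUSSION

**What should a system estimate?** Under Assumption 1, current error probabilities and dependency information suffice to compete with optimal planning. Blame is close to the score "reach times a local failure signal," which Anonymous (2027) found useful for choosing a single repair. Remark 1 shows why two changes matter over a whole budget. The score is discounted for upstream faults, and compute is shared in proportion to it.

**Limitations.** Sections 4 and 5 assume independent nodes and calibrated scores. Obtaining such scores may itself require a prior or a trained verifier. Theorem 2 makes no claim at equal budgets, and a multiplicative loss bound says little when nearly all work is lost. Theorem 6 compares with static allocations under Hoeffding curves, which can overstate the actual voting error. We report no experiments.

## REFERENCES

Anonymous. Spend compute where errors propagate: Reliability budgets for dependent tasks. Under review at *ICLR*, 2027.

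Jie Bian and Kwang-Sung Jun. Maillard sampling: Boltzmann exploration done optimally. In *AISTATS*, 2022.

Xi Chen, Qihang Lin, and Dengyong Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *JMLR*, 16, 2015.

Ferdinando Cicalese and Eduardo Laber. On the competitive ratio of evaluating priced functions. *Journal of the ACM*, 58(3), 2011.

Mehul Damani, Idan Shenfeld, Andi Peng, Andreea Bobu, and Jacob Andreas. Learning how hard to think: Input-adaptive allocation of LM computation. In *ICLR*, 2025.

Daniel Golovin and Andreas Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.

Sudipto Guha and Kamesh Munagala. Approximation algorithms for budgeted learning problems. In *STOC*, 2007.

Anupam Gupta, Haotian Jiang, Ziv Scully, and Sahil Singla. The Markovian price of information. *arXiv:1902.07856*, 2019.

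Sven Jäger and Philipp Warode. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. *arXiv:2309.12031*, 2023.

Anna Karlin, Mark Manasse, Lyle McGeoch, and Susan Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11, 1994.

Alexandra Lassota, Alexander Lindermayr, Nicole Megow, and Jens Schlöter. Minimalistic predictions to schedule jobs with online precedence constraints. In *ICML*, 2023.

Xiaoyu Li and Jiangxuan Long. Anytime-valid PAC-Bayes certificates for adaptive test-time scaling. *arXiv:2611.21241*, 2026.

Mingchen Ma and Christos Tzamos. Buying information for stochastic optimization. In *ICML*, 2023.

Avi Mandelbaum and Robert Vanderbei. Optimal stopping and supermartingales over partially ordered sets. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 57, 1981.

Reda Ouhamma, Rémy Degenne, Pierre Gaillard, and Vianney Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In *NeurIPS*, 2021.

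Lloyd Shapley. Cores of convex games. *International Journal of Game Theory*, 1, 1971.

Chao Tao, Saúl Blanco, Jian Peng, and Yuan Zhou. Thresholding bandit with optimal aggregate regret. In *NeurIPS*, 2019.

Yajun Wang and Sam Chiu-wai Wong. Matroid online bipartite matching and vertex cover. In *EC*, 2016.

Where should the next sample go? A marginal-gain policy for budgeted self-consistency. *arXiv:2612.10487*, 2026.

## A PROOFS

### A.1 Lemma 1

By independence, $a_v(p)=\mathbb E[\mathbf 1\{v\in R\}F(v\mid R_{<v})]$. Summing over $v$ telescopes to $\mathbb EF(R)$, which is part 1.

Submodularity gives $F(v\mid R_{<v})\le F(v\mid R_{<v}\cap D)$. Summing over $v\in R\cap D$ telescopes to $F(R\cap D)$, which gives part 2.

For part 3, draw $R'$ with marginals $p'$, independently of $R$. Then
$$F(R')\le F(R\cup R')\le F(R)+\sum_{v\in R'}F(v\mid R_{<v}).$$
Take expectations. □

### A.2 Optional sampling

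A *revealing procedure* repeatedly chooses a node and reveals its next unseen entry. Its choices may use the revealed entries and independent randomness. The following is a form of multiparameter optional sampling (Mandelbaum & Vanderbei, 1981).

**Lemma 8.** *Under Assumption 1, let $g$ be multilinear and coordinatewise nondecreasing on $[0,1]^V$. Let $K$ and $K'$ be the revealed counts at an earlier and a later almost surely finite stopping time of a revealing procedure. Conditionally on the history at the earlier time, the expectation of $g(\varepsilon(K'))$ is at most $g(\varepsilon(K))$.*

*Proof.* By independence, the next entry of the chosen node has the same conditional law given the whole history as given that node's own prefix. The step changes one score, whose conditional mean does not increase, and $g$ is affine and nondecreasing in that score. The values of $g$ therefore form a bounded supermartingale, and optional stopping applies. □

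In particular, $\mathbb EL_t$ is nonincreasing in $t$.

### A.3 Theorem 2

**Coupling.** Fix a comparator with at most $B$ calls. By conditioning on its random seed, we may take it to be deterministic. Run it on the same streams as Algorithm 1. Let $N^*$ be its final counts, $L^*=F(\varepsilon(N^*))$, and $\ell^*=\mathbb EL^*$.

Call $v$ *behind* at time $t$ if $N_v(t)<N_v^*$, or equivalently $x_v(t)<N^*_v$. Let $P_t$ be the set of such nodes, and define
$$Y_t=\sum_{v\in P_t}a_v(p(t)),\qquad \mu_t=Y_t/L_t,\qquad M_t=F\big(\varepsilon(N(t)\vee N^*)\big).$$
Here $\vee$ is the coordinatewise maximum. All shares of blame, including $\mu_t$, are set to zero after halting.

Outside $P_t$, the vectors $N(t)$ and $N(t)\vee N^*$ agree. Also, node $v$ receives at most $N^*_v$ credit while it is behind. Using Lemma 1(2) and monotonicity for the first inequality, we get
$$L_t-Y_t\le M_t,\qquad \int_0^T\mu_t\,dt\le B. \tag{1}$$

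Running the comparator first and Algorithm 1 second is a revealing procedure, with revealed counts $N(t)\vee N^*$. By Lemma 8,
$$\mathbb EM_\tau\le\ell^* \tag{2}$$
for each stopping time $\tau\in[0,T]$ of this combined procedure.

**Part (b).** If $N^*=b$ is fixed, the first time $\tau$ with $\mu_\tau\le B/T$ is a stopping time of Algorithm 1 alone. By (1), $\tau\le T$ and $(1-B/T)L_\tau\le M_\tau$. Hence $\mathbb EL_T\le\mathbb EL_\tau\le\frac T{T-B}\ell^*$.

**Part (a).** Put $T_0=T/2+B$, so that $2B<T_0<T$, and let
$$s=\int_0^{T_0}\frac{dr}{L_r}.$$
If the algorithm has halted by $T_0$, we set $1/s=0$, and we set the quantities $Z_t$ below to zero.

*Step 1: a bound on $1/s$.* Suppose the algorithm has not halted by $T_0$. Let $\omega_r\ge0$ and $G_r$ be right-continuous step functions with $\omega_rL_r\le G_r$ and $\int_0^{T_0}\omega_r\,dr\ge A>0$. Define
$$\sigma_c=\min\Big(T_0,\ \inf\Big\{r:\int_0^r\omega>c\Big\}\Big).$$
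A change of variables and the Cauchy–Schwarz inequality give
$$s\ge\int_{\{r\le T_0:\,\omega_r>0\}}\frac{\omega_r}{G_r}\,dr\ge\int_0^A\frac{dc}{G_{\sigma_c}},
\qquad\text{so}\qquad
\frac1s\le\frac1{A^2}\int_0^AG_{\sigma_c}\,dc. \tag{3}$$
In each application, $\omega$ is determined by the revealed history and is constant between calls. The time of the next call is also known in advance. Hence $\sigma_c$ is a stopping time, defined on every run.

By (1), we may take $\omega=1-\mu$ before halting, $G=M$, and $A=T_0-B$. Then (2) and (3) give
$$\mathbb E[1/s]\le\frac{\ell^*}{T_0-B}. \tag{4}$$

*Step 2: the blame on nodes that are behind.* Fix $t\in[T_0,T]$. For each $r\le T_0$, parts 2 and 3 of Lemma 1 give
$$Y_t\le F\big(p(t)_{P_t}\big)\le L_r+\sum_{v\in P_t}p_v(t)W_v(p(r)).$$
Averaging over $r\in[0,T_0]$ with density $1/(sL_r)$ yields
$$Y_t\le\frac{T_0}s+Z_t,\qquad Z_t=\frac1s\sum_{v\in P_t}p_v(t)\int_0^{T_0}\frac{W_v(p(r))}{L_r}\,dr. \tag{5}$$
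The inequality also holds if the algorithm has halted by $T_0$, since then $Y_t=0$.

While $N_v(r)=k$, the credit of $v$ grows at rate $\varepsilon_v(k)W_v/L_r$ and increases by at most one. That period therefore contributes at most $1/\varepsilon_v(k)$ to the integral in (5). A nonnegative supermartingale that reaches zero stays there almost surely, so a node with $\varepsilon_v(k)=0$ for some $k\le N_v(T_0)$ contributes nothing to $Z_t$.

If $v\in P_t$, then $x_v(T_0)\le B$, and every $k\le N_v(T_0)$ satisfies $k\le N_v(t)<N_v^*$. With the convention $0/0=0$, it follows that
$$Z_t\le\sum_{v}\sum_{k\ge0}I_{v,k}\,U_{v,k}\,\frac{\mathbf 1\{x_v(T_0)\le B\}}s, \tag{6}$$
where
$$I_{v,k}=\mathbf 1\{k<N^*_v\},\qquad U_{v,k}=\frac{\varepsilon_v(N_v(t)\vee k)}{\varepsilon_v(k)}.$$

*Step 3: resampling one node's future.* Fix $v$ and $k$, and write $I=I_{v,k}$ and $U=U_{v,k}$. We claim that
$$\mathbb E\Big[I\,U\,\frac{\mathbf 1\{x_v(T_0)\le B\}}s\Big]\le\frac{\mathbb E[I L^*]}{T_0-2B}. \tag{7}$$

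Reveal the first $k$ entries of $X_v$. Using independent randomness, extend them to a stream $\tilde X_v$ drawn from the conditional law of $X_v$. Run the comparator on $\tilde X_v$ and the real streams of the other nodes. Let $\tilde N$ and $\tilde L$ be its counts and its loss.

The two comparator runs coincide until a $(k+1)$-st call to $v$ is requested. Therefore $I=\mathbf 1\{k<\tilde N_v\}$. The two runs have the same law, so
$$\mathbb E[I\tilde L]=\mathbb E[IL^*].$$

This construction is a revealing procedure for the real streams. Its counts are $K_v=k$ and $K_{v'}=\tilde N_{v'}$ for $v'\neq v$. Its history $\mathcal H$ determines $I$ and $\tilde L$. Continue the procedure by running Algorithm 1 on the real streams, and put
$$G_r=F\big(\varepsilon(N(r)\vee K)_{V\setminus\{v\}}\big).$$
By monotonicity, $G_0\le\tilde L$.

Let $\omega_r$ be the share of blame held by the nodes $v'\neq v$ with $N_{v'}(r)\ge\tilde N_{v'}$. Lemma 1(2) gives $\omega_rL_r\le G_r$. The credit not counted by $\omega$ goes either to $v$ or to nodes below their counts in $\tilde N$, and the latter receive at most $B$ in total. So if $x_v(T_0)\le B$ and the algorithm has not halted by $T_0$, then (3) applies with $A=T_0-2B$. On every run, therefore,
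$$\frac{\mathbf 1\{x_v(T_0)\le B\}}s\le\frac1{A^2}\int_0^AG_{\sigma_c}\,dc. \tag{8}$$

We have $\sigma_c\le t$. Apply Lemma 8 first from $\sigma_c$ to $t$ with $g(p)=p_v$, and then from time $0$ to $\sigma_c$ with $g(p)=p_vF(p_{V\setminus\{v\}})$. Both functions are multilinear and nondecreasing, so
$$\mathbb E\big[\varepsilon_v(N_v(t)\vee k)\,G_{\sigma_c}\mid\mathcal H\big]
\le\mathbb E\big[\varepsilon_v(N_v(\sigma_c)\vee k)\,G_{\sigma_c}\mid\mathcal H\big]
\le\varepsilon_v(k)\,G_0 .$$
Thus $\mathbb E[UG_{\sigma_c}\mid\mathcal H]\le\tilde L$. Multiplying (8) by $IU$ and taking expectations proves (7).

Since $\sum_{v,k}I_{v,k}\le B$ on every run, (6) and (7) give
$$\mathbb EZ_t\le\frac{B\,\ell^*}{T_0-2B}. \tag{9}$$

*Step 4: averaging over time.* By (1) and (5), for $t\in[T_0,T]$,
$$Y_t=\mu_tL_t\le\mu_t(M_t+Y_t)\le\mu_tM_t+\mu_t\frac{T_0}s+Z_t .$$
Hence
$$L_t\le M_t+\mu_tM_t+\mu_t\frac{T_0}s+Z_t. \tag{10}$$

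Let $\tau_c=\min(T,\inf\{t:\int_0^t\mu>c\})$. By (1) and (2),
$$\mathbb E\int_0^T\mu_tM_t\,dt\le\int_0^B\mathbb EM_{\tau_c}\,dc\le B\ell^*.$$
Now average (10) over $t\in[T_0,T]$. Using $\mathbb EL_T\le\mathbb EL_t$ together with (1), (2), (4), and (9),
$$\mathbb EL_T\le\ell^*\Big[1+\frac B{T-T_0}\Big(1+\frac{T_0}{T_0-B}\Big)+\frac B{T_0-2B}\Big].$$
Finally, $T-T_0=T_0-2B=(T-2B)/2$ and $T_0/(T_0-B)<2$. The bracket is therefore at most $1+8B/(T-2B)$. Take the infimum over comparators. □

### A.4 Proposition 3

Let $j=\lfloor T/B\rfloor$ and take $n=2j$ isolated nodes. In instance $i$, all scores stay at 1, except that node $i$ drops to 0 at its $B$-th call. A static allocation has loss $n-1$.

When all observed scores are 1, the policy gives $B$ calls to at most $j$ nodes. Its run on instance $i$ agrees with that run until node $i$ receives its $B$-th call. So some instance is repaired with probability at most $1/2$. On that instance the ratio is at least $(n-\frac12)/(n-1)>1+B/(4T)$.

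For a deterministic policy take $n=j+1$. Some instance is never repaired, which gives the ratio $1+1/j$. □

### A.5 Theorems 4 and 5

**A common inequality.** Let $r_v(p)\ge0$ be bounded rates. Consider the policy whose credits satisfy $\lambda\,dx_v/dz=r_v(p(z))$ for $z\in[0,1]$, where $p(z)$ is the vector of current scores. Couple it as in A.3 with any informed policy that makes finitely many calls in expectation. Let $P_z$ be the set of nodes that are behind.

The credit paid to nodes while they are behind is at most $\sum_vN_v^*$. Lemma 8 gives $\mathbb EF(p(z)_{V\setminus P_z})\le\mathbb EL^*$. Therefore
$$\mathbb E\int_0^1\Big[\sum_{v\in P_z}r_v(p(z))+F\big(p(z)_{V\setminus P_z}\big)\Big]dz\ \le\ \lambda\,\mathbb E\sum_vN^*_v+\mathbb EL^*. \tag{11}$$
Write $\ell(z)=\mathbb EF(p(z))$. This function is nonincreasing by Lemma 8.

**Theorem 4.** With $r=a$, this policy is Algorithm 1 under the time change $z=\lambda\int_0^t dr/L_r$. By parts 1 and 2 of Lemma 1, the bracket in (11) is at least $F(p(z))$. Thus $\int_0^1\ell\le\mathrm{OPT}_\lambda$.

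Stopping at $\theta$ has total cost at most $\ell(\theta)+\int_0^\theta\ell$. Averaging over $\theta$ gives
$$\int_0^1\ell(z)\,\frac{e^z+(e-e^z)}{e-1}\,dz\le\frac e{e-1}\mathrm{OPT}_\lambda .$$

For the lower bound, take one node whose score drops from 1 to 0 at an unknown call. This is ski rental with rent $\lambda$ and purchase price 1. Its optimal randomized ratio tends to $e/(e-1)$ as $\lambda\to0$ (Karlin et al., 1994). □

**Theorem 5, upper bound.** For each $S$ with $F(S)>0$, choose a minimizer $y^S$ in the definition of $\rho$, extended by zero outside $S$. A minimizer exists because the ratio is lower semicontinuous and, since $m_S\le F(S)$, tends to infinity with $y(S)$. If $F(S)=0$, put $y^S=0$.

Use the rates $r_v(p)=\mathbb E\,y^S_v$, where $S$ has independent marginals $p$, and stop at $z=1$. For any $P\subseteq V$, choosing $R=S\cap P$ gives
$$F(S)+y^S(S)\le\rho\,m_S(y^S)\le\rho\,\big[y^S(S\cap P)+F(S\setminus P)\big].$$
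Averaging over $S$ shows that $F(p)+\sum_vr_v(p)$ is at most $\rho$ times the bracket in (11). The total cost is at most $\ell(1)+\mathbb E\int_0^1\sum_vr_v\,dz$, and $\ell(1)\le\int_0^1\ell$. It is therefore at most $\rho\,\mathrm{OPT}_\lambda$.

**Theorem 5, lower bound.** Let $S$ attain the maximum in $\rho$. Run the policy with scores fixed at 1 on $S$ and at 0 elsewhere. If it never stops, its ratio is infinite. Otherwise, say it makes $k_v$ calls to $v$, and put $y_v=\lambda k_v$ for $v\in S$.

Change the instance so that each $v\in S$ drops to 0 at call $k_v+1$. The policy behaves as before and pays some $C\ge F(S)+y(S)\ge\rho\,m_S(y)$. An informed policy pays at most $m_S(y)+\lambda n$. Hence
$$\frac{\mathrm{OPT}_\lambda}{C}\le\frac1\rho+\frac{\lambda n}{F(S)}.$$
Let $\lambda\to0$.

**Special cases.** Since $m_S(y)\le\min(F(S),y(S))$, we always have $\rho\ge2$. For submodular $F$, take $y=a(\mathbf 1_S)$. Lemma 1 gives $y(S)=m_S(y)=F(S)$, so $\rho=2$.

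Now let $F$ take values in $\{0,1\}$. If $F(S)=1$, the indicator $y$ of a minimal failing subset of $S$ has $m_S(y)=1$. Thus $\rho\le k+1$. If $S$ is itself minimal and has size $k$, then $m_S(y)\le\min(1,\min_{v\in S}y_v)$. Thus $1+y(S)\ge(k+1)m_S(y)$. □

### A.6 Theorem 6

**Two voting estimates.** Fix a node with $q>1/2$, and omit its index. Let $\Delta=2q-1$, so that $c=\Delta^2/2$. Let $Q_k$ be the number of correct votes minus the number of incorrect votes among the first $k$. Then $D(k)\le|Q_k|$. If $Q_k>0$, the plurality answer is correct and $D(k)=Q_k$.

Let $J(k)=\mathbf 1\{Q_j\le0\text{ for some }j\ge k\}$. We claim that
$$\mathbb E[J(k)/d(k)]\le\sqrt2. \tag{12}$$
This is clear for $k=0$. For $k\ge1$, a walk at height $h>0$ later reaches zero with probability $((1-q)/q)^h$. Hence, for every $h$,
$$P_q(Q_k=h,\ J(k)=1)=P_q(Q_k=-|h|)\le P_{1/2}(Q_k=h).$$
With $\xi$ an independent standard normal variable, the left side of (12) is thus at most
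$$\mathbb E_{1/2}\,e^{Q_k^2/(4k)}=\mathbb E_{1/2}\,e^{\xi Q_k/\sqrt{2k}}\le\mathbb E\,e^{\xi^2/4}=\sqrt2 .$$

For any node, let $\tilde d(k)=1$ if its answer after $k$ votes is wrong, and $\tilde d(k)=d(k)$ otherwise. When $q>1/2$, Hoeffding's lemma shows that $\exp\big(\frac\Delta2(k\Delta-Q_k)-k\Delta^2/8\big)$ is a supermartingale. Its maximal inequality gives
$$P(Q_k\le k\Delta/2\text{ for some }k\ge m)\le e^{-cm/4}.$$
Outside this event, $\tilde d(k)\le e^{-cm/8}$ for all $k\ge m$. Therefore
$$\mathbb E\sup_{k\ge m}\tilde d(k)\le2e^{-cm/8}. \tag{13}$$

**Comparison counts.** Given $b$, set $m_v=\lceil16b_v\rceil$ if $c_vb_v\ge\ln2$, and $m_v=0$ otherwise. In the first case $b_v>1$, because $c_v\le1/2$. Thus
$$B':=\sum_vm_v\le17\sum_vb_v.$$
Put $\bar d_v=\sup_{k\ge m_v}\tilde d_v(k)$ and $M=F(\bar d)$. We have $\mathbb E\bar d_v\le2e^{-c_vb_v}$, by (13) in the first case and by $\bar d_v\le1$ in the second.

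For the corruption loss, $z\mapsto F(zp)$ is concave on $[0,1]$, so $F(p)\le2F(p/2)$. Independence then gives
$$\mathbb EM=F(\mathbb E\bar d)\le2\mathcal L(b). \tag{14}$$
In the rest of this proof, a node is *behind* while it has fewer than $m_v$ votes.

**Part (a).** Take $\sum_vb_v\le T/40$, so that $B'\le17T/40$. Let $L_t>0$ be $F$ evaluated at the scores $d$, and let $s=\int_0^Tdt/L_t$.

Nodes that are behind receive at most $B'$ credit in total. By Lemma 1(2), the others receive at most $sM$. Hence $1/s\le M/(T-B')$. If $v$ is still behind at time $T$, it has been behind throughout. The same bound then holds with $M^{(v)}=F(\bar d_{V\setminus\{v\}})$ in place of $M$.

The final errors at nodes that are not behind cause loss at most $M$. Let $E$ be the set of final errors at nodes that are behind. Averaging Lemma 1(3) with $p'=\mathbf 1_E$, as in Step 2 of A.3, gives
$$F(E)\le\frac Ts+\frac1s\sum_{v\in E}\sum_{k\le N_v(T)}\frac1{d_v(k)}
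\le\frac1{T-B'}\Big[TM+\sum_vM^{(v)}\sum_{k<m_v}\frac{J_v(k)}{d_v(k)}\Big].$$
The variable $M^{(v)}\le M$ is independent of the votes at $v$. By subadditivity of $F$, (12), and (14), the expected loss is at most
$$2\mathcal L(b)\Big[1+\frac{T+\sqrt2B'}{T-B'}\Big]\le8\mathcal L(b).$$

**Part (b).** At a time $z\in[0,1]$, order each $A_u$ as in the correct execution, and put
$$e_u=1-\prod_{v\in A_u}(1-\tilde d_v)=\sum_{v\in A_u}\tilde d_v\prod_{v'\text{ earlier}}(1-\tilde d_{v'}).$$
If some answer in $A_u$ is wrong, then $e_u=1$. Otherwise the replay follows $A_u$ and assigns total blame $e_u$. So $e_u$ bounds both the indicator that $u$ is corrupted and the total blame assigned by its replay. The total cost is therefore at most $2\,\mathbb E\int_0^1\sum_ue_u\,dz$.

In $\sum_ue_u$, the terms of questions that are not behind sum to at most $M$, by Lemma 1(2) applied to each output.

Consider a nonzero term of a question $v$ that is behind. All earlier answers in $A_u$ are correct, so the replay reaches $v$. The term equals $\tilde d_v/d_v$ times the blame that this replay assigns to $v$. While $v$ has exactly $k$ votes, its total blame integrates to at most $\lambda$. Therefore
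$$\int_0^1\sum_ue_u\,dz\le M+\lambda\sum_v\sum_{k<m_v}\Big(1+\frac{J_v(k)}{d_v(k)}\Big).$$
Take expectations using (12) and (14), and note that $34(1+\sqrt2)<83$. □

### A.7 Proposition 7

Suppose $\alpha$ and $\beta$ exist, and fix an integer $k>24\alpha$. Take one output, whose program asks binary questions $1,\dots,k$ in order and stops at the first answer 1. Question $j$ has $2q_j-1=\Delta_j=4^{-j}$. In instance 0 all correct answers are 0. In instance $i\ge1$, only question $i$ has correct answer 1.

The correct execution of instance $i\ge1$ asks questions $1,\dots,i$, and $\sum_{j\le i}1/c_j\le2/c_i$. Allocating in proportion to $1/c_j$ gives $\mathcal L^\star(B)\le ke^{-c_iB/2}$. Instance 0 satisfies the bound for $i=k$.

Let $\mathcal E$ be the event that the policy answers 0 to every question. For large $B$, the supposed guarantee implies
$$P_0(\mathcal E)\ge\tfrac12,\qquad P_i(\mathcal E)\le\beta ke^{-c_iB/2}\quad(1\le i\le k).$$

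Under instance 0, some question $i$ receives at most $\alpha B/k$ votes in expectation. Each such vote contributes $\Delta_i\ln\frac{1+\Delta_i}{1-\Delta_i}\le6c_i$ to the relative entropy between instances 0 and $i$, and other votes contribute nothing. The chain rule and data processing give
$$\frac{6c_i\alpha B}k\ \ge\ P_0(\mathcal E)\ln\frac1{P_i(\mathcal E)}-\ln2\ \ge\ \frac{c_iB}4-\frac12\ln(\beta k)-\ln2 .$$
Since $k>24\alpha$ and $c_i\ge c_k>0$, this fails for large $B$. □
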